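# Failure of Propagation of Chaos in One-hidden-layer Neural Networks without Average Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow, Wu and Bruna proved that polynomially many neurons track the mean-field dynamics of a one-hidden-layer network up to a polynomial time $T$. Among other hypotheses, they require an average stability parameter $J_{\rm avg}$ to be $O(1/T)$, and they left open whether this is needed. We show that it cannot be weakened by more than a polylogarithmic factor. Our example is their quartic single-index model, with a linear term of size $\sqrt A\,d^{-3/4}$ added to the activation. The problem stays well-specified, the mean-field trajectory does not change, all their other hypotheses hold, and $TJ_{\rm avg}=O(A)$. For $(\log d)^{5/2}\ll A\le d^\kappa$, we prove that the width beyond which networks track the mean-field limit for a time of order $d$ is $\exp(\Theta(A^{2/5}))$. Between a fixed polynomial width and this threshold, the two predictors differ by a constant with high probability. The cause is a collective oscillation, which grows although every neuron has a polynomially bounded Jacobian.

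## 1 Introduction

**The Mean-field Approximation.** Consider the network
$$f(x)=\frac1m\sum_{i=1}^m\sigma(w_i\cdot x),\qquad w_i\in\mathbb S^{d-1},$$
trained by spherical gradient flow. As $m\to\infty$, the empirical law $\hat\rho^m_t$ of its neurons converges to a deterministic law $\rho_t^{\rm MF}$ [CB18, MMN18]. A learning guarantee for this limit gives an efficient algorithm when polynomial width is enough to approximate it. Bounds on the approximation error go under the name *propagation of chaos*.

**Propagation of Chaos over Long Horizons.** Grönwall arguments give polynomial width for times up to $O(\log d)$ [MMN18, MHD+23]. Glasgow and Bruna [GB26] obtain bounds uniform in time when the square root of the loss has integral $O(\log d)$. Neither approach covers targets of high information exponent, whose loss stays of order one for polynomial time.

Glasgow, Wu and Bruna [GWB25] handle such targets using two stability parameters. The first, $J_{\max}$, bounds how much a neuron amplifies its own error. The second, $J_{\rm avg}$, bounds how much the unconverged neurons amplify, on average, an error received from another neuron. They assume $J_{\max}\le{\rm poly}(d,T)$, but need the far smaller bound $J_{\rm avg}=O(1/T)$.

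One could hope to drop the second assumption, since the interaction between neurons is positive semi-definite and by itself only damps errors. Sections 3.1 and 5.5 of [GWB25] suggest that errors might nevertheless be relayed between neurons and grow in an oscillatory way. The authors leave this open, and report that their numerical search found no multi-index problem where propagation of chaos fails.

**Known Obstructions.** The closest lower bound is due to Wang and Yang [WY26]. They construct two initial laws with the same mean-field predictions, one of which has a finite-width error that decays only logarithmically in $m$. Their construction has scalar weights, two data points and specially designed initial laws. Its unstable neurons have Jacobians that grow superpolynomially in time, so it already violates the bound on $J_{\max}$. For Vlasov dynamics, Han-Kwan and Nguyen [HN16] show that the particle approximation breaks down near unstable equilibria. Neither work addresses $J_{\rm avg}$.

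### 1.1 Our Contributions

We study the target ${\rm He}_4(x_1)$, up to normalization, with standard Gaussian data and uniform initialization. We add to the activation a vanishing linear term, governed by a parameter $A$. The mean-field dynamics does not see this term.

1. Theorem 1 shows that the width threshold for propagation of chaos is $\exp(\Theta(A^{2/5}))$. The lower bound gives an error of constant size in the predictor, which is the weakest of the error notions in [GWB25]. Taking $A=d^\kappa$ gives a threshold $\exp(d^{\Omega(1)})$.
2. Theorem 2 shows that the example meets every hypothesis of [GWB25, Theorem 1], except that $TJ_{\rm avg}$ is only $O(A)$. Their proof tolerates $TJ_{\rm avg}=O(\log d)$. Our example shows that their conclusion becomes false if $TJ_{\rm avg}$ may grow faster than $(\log d)^{5/2}$.

**Remark.** To our knowledge, this is the first example where polynomial-width propagation of chaos fails although $J_{\max}$ is polynomial. It rules out any polynomial-width guarantee that covers the quartic model and uses only regularity constants and the mean-field velocity field.

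**Outline.** Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the proofs. Section 5 discusses their scope. The appendices contain the complete proofs.

**Notations.** For $w\in\mathbb S^{d-1}$ we write
$$\alpha=w\cdot e_1,\qquad v=w-\alpha e_1,\qquad \beta=|v|,\qquad z=\sqrt d\,\alpha,\qquad P_w=I-ww^\top .$$
The same quantities for $w'$ carry a prime. For a vector $g$, we let $g_1=g\cdot e_1$ and $g^\perp=g-g_1e_1$. Convolution is $(k*F)(\tau)=\int_0^\tau k(\tau-s)F(s)ds$. The symbols $C$, $\lesssim$ and $O(\cdot)$ refer to absolute constants, and $X\preccurlyeq Y$ means $X\le A^CY$. Limits and "with high probability" refer to $d\to\infty$.

## 2 Setting and Preliminaries

### 2.1 The Learning Problem

Throughout, $(\log d)^{5/2}\le A\le d^\kappa$ for a small absolute constant $\kappa>0$, and $\varepsilon=Ad^{-3/2}$. Let $x\sim\mathcal N(0,I_d)$ and
$$\sigma(u)=\frac{{\rm He}_4(u)}{\sqrt{96}}+\sqrt\varepsilon\,u,\qquad f^*(x)=\frac{{\rm He}_4(x_1)}{\sqrt{96}},\qquad f_\rho(x)=\int\sigma(w\cdot x)\,d\rho(w).$$
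Then $f^*=f_{\rho^*}$ for $\rho^*=\frac12(\delta_{e_1}+\delta_{-e_1})$. The kernel $\mathbb E[\sigma(w\cdot x)\sigma(w'\cdot x)]$ equals $\frac14(w\cdot w')^4+\varepsilon\,w\cdot w'$. Gradient flow on the population loss $\frac12\|f_\rho-f^*\|^2$ is therefore
$$\frac{dw}{dt}=\nu(w,\rho_t),\qquad \nu(w,\rho)=P_w\Big[\alpha^3e_1-\int\big((w\cdot w')^3+\varepsilon\big)w'\,d\rho(w')\Big].\tag{1}$$
The solution $\rho_t^{\rm MF}$ starts from the uniform law $\rho_0$. The solution $\hat\rho_t^m$ starts from $m$ independent samples of $\rho_0$. With $c(\rho)=\int(1-\alpha^4)d\rho$, we have
$$\|f_\rho-f_{\rho'}\|^2=\tfrac14\Big\|\int w^{\otimes4}d(\rho-\rho')\Big\|_F^2+\varepsilon\Big|\int w\,d(\rho-\rho')\Big|^2\ \ge\ \tfrac14\big(c(\rho)-c(\rho')\big)^2.\tag{2}$$

### 2.2 The Stability Parameters

We recall the definitions of [GWB25]. Let $\xi_t(w)$ be the mean-field characteristic started at $w$. Let $J_{t,s}(w)$ be the Jacobian of $\xi_s(w)\mapsto\xi_t(w)$, with the mean-field law held fixed. Let $H_s(w,w')$ be the mixed second derivative of the kernel on the sphere at $(\xi_s(w),\xi_s(w'))$.

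The parameter $J_{\max}$ is the supremum of $\|J_{t,s}(w)\|$ and $\mathbb E_{w\sim\rho_0}\|J_{t,s}(w)\|^2$ over $w$ and $s\le t\le T$. With $B_\iota$ the $\iota$-neighborhood of ${\rm supp}\,\rho^*$,
$$J_{\rm avg}(\iota)=\sup_{s\le t\le T,\ w',u\in\mathbb S^{d-1}}\ \mathbb E_{w\sim\rho_0}\big[|J_{t,s}(w)H_s(w,w')u|\,\mathbf 1\{\xi_t(w)\notin B_\iota\}\big].$$

### 2.3 Intrinsic Time and the Imbalance

For a solution of (1), define the *intrinsic time*, the *imbalance* and the *force* by
$$\tau(t)=\frac1d\int_0^tc(\rho_{t'})dt',\qquad r=\int\alpha\,d\rho,\qquad F=\frac{Ar}{c}.$$
A dot denotes $d/d\tau$. The mean-field law is invariant under $w\mapsto-w$. Hence it has $F=0$ and does not depend on $A$.

With $\Phi$ the standard normal distribution function, put
$$S(\tau)=2\Phi\big((2\tau)^{-1/2}\big)-1,\qquad q(\tau)=-S'(\tau)=\frac{e^{-1/(4\tau)}}{\sqrt{4\pi\tau^3}},\qquad a=\frac{Aq}S,$$
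$$k(u)=(2u)_+^{3/2},\qquad \mathcal KY=k*(aY),\qquad \ell=\big(2^{3/2}\Gamma(\tfrac52)\,a\big)^{-2/5},\qquad \theta(\tau)=\int_0^\tau\frac{ds}{\ell(s)}.$$
Note that $\theta$ is $A^{2/5}$ times a fixed, strictly increasing function.

## 3 Main Result: Failure of Propagation of Chaos

### 3.1 Intuition and Key Challenges

This subsection is heuristic.

**A Restoring Force that Acts Late.** Near the equator, (1) reduces to $\dot z=z^3-F$. When $F=0$, a neuron escapes toward $\pm e_1$ at time $1/(2z(0)^2)$. Thus $S$ is the mass that has not escaped, and $q$ is the flux of escaping neurons.

An excess of neurons at $+e_1$ makes $F$ positive. This delays a neuron that is due to escape upward at time $\tau$ by
$$\int_0^\tau F(s)z(s)^{-3}ds=(k*F)(\tau),$$
and it advances a neuron escaping downward by the same amount. Writing $W=-k*F$, we get $r\approx qW$ and $F\approx aW$. This gives the delay equation
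$$W+\mathcal KW\approx0.\tag{3}$$
The feedback is negative, but it acts most strongly on the neurons that will escape latest. If $a$ is frozen, $e^{p\tau/\ell}$ solves (3) when $p^{5/2}=-1$. The roots $e^{\pm2\pi i/5}$ have positive real part. So each correction overshoots, and sampling noise is amplified by $e^{\Theta(\theta)}=\exp(\Theta(A^{2/5}))$.

**From a Small Oscillation to a Constant Error.** Equation (3) holds only while $|W|\ll\ell$, and at that point the imbalance is still $o(1)$. However, the unescaped neurons have then been displaced by about $\ell^{-1/2}$ for a time of about $\ell$. The flow stretches distances at rate $3z^2$, so this dilates the whole cloud by a constant factor. That changes the escape times of a constant fraction of the neurons.

### 3.2 Theorem Statement

**Theorem 1 (Width Threshold).** *There are absolute constants $\kappa,\tau_1,\delta_0,C_0>0$ with the following property. Let $(\log d)^{5/2}\le A\le d^\kappa$, and set*
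$$\mathcal E=\sup_{t\le\tau_1d}\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|.$$

*(a) If $d^{25}\le m\le\exp(A^{2/5}/C_0)$, then $\mathcal E\ge\delta_0$ with high probability.*

*(b) If $m\ge\exp(C_0A^{2/5})$, then $\mathcal E\le m^{-1/4}$ with high probability.*

### 3.3 Application to the Average Stability Assumption

Theorem 1 of [GWB25] bounds the error up to time $T$ by ${\rm poly}(d,T)/\sqrt m$, up to logarithms and a term that vanishes with infinite data. It assumes $J_{\max}\le{\rm poly}(d,T)$ and $J_{\rm avg}(\iota)\le{\rm poly}(1/\iota)/T$. It also makes three assumptions named Regularity, LSC (local strong convexity near the teacher neurons) and Symmetry. In its proof [GWB25, Appendix D.3], $J_{\rm avg}$ enters through a factor $\exp(O(TJ_{\rm avg}))$.

**Theorem 2 (Average Stability Cannot Be Dropped).** *Fix a small $\delta>0$, and let $T$ be the first time that $\|f_{\rho_t^{\rm MF}}-f^*\|\le\delta$. With constants depending only on $\delta$, the problem of Section 2.1 satisfies Regularity, LSC and Symmetry up to time $T$, and*
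$$\tau_1d\le T=O(d),\qquad J_{\max}=O(d^3),\qquad J_{\rm avg}(\iota)\le\frac{A\,{\rm poly}(1/\iota)}T.$$
*If $A/(\log d)^{5/2}\to\infty$, then for every fixed integer $K\ge25$ and $m=d^K$, with high probability*
$$\sup_{t\le T}\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|\ge\delta_0 .$$

## 4 Overview of Proof Ideas

### 4.1 Reduction to the Delay Equation

Appendix A shows that the neurons stay spread out in the directions orthogonal to $e_1$, even after the oscillation has become nonlinear. This justifies (3) up to a quadratic error and an additive error $d^{-\Omega(1)}$. Appendix B shows that an approximate solution of (3) doubles within time $11\ell$ whenever it is large compared with the error.

### 4.2 A Perturbation Argument to Start the Instability

The sampling noise $m^{-1/2}$ is far below the additive error, so the reduction cannot show that the instability ever starts. We therefore compare two networks with slightly different initializations. Their difference obeys the delay equation with errors proportional to its own size (Appendix C). The proof adapts two ideas from [GWB25, Sections 4.2 and 4.3]: measuring perturbations relative to $|\alpha|^3$, and averaging the interaction over dispersed neurons.

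We then build $d$ perturbations of one random initialization. All have nearly the same law, yet at most one can keep its force small. So the original network keeps its force small only with probability $o(1)$. The use of a coupling that is close in total variation to bound fluctuations from below follows Chatterjee [Cha19].

### 4.3 A Monotonicity Argument for the Nonlinear Phase

Once the oscillation exceeds the additive error, a bootstrap in the style of Guo and Strauss [GS95] carries it to amplitude $\Theta(\ell)$. We do not need to describe the dynamics after that. The exact identity (16) shows that no later force can undo the dilation of the cloud (Appendix D).

## 5 Discussion and Conclusion

Positive semi-definite interactions can turn polynomial amplification by single neurons into superpolynomial amplification by the network. For the class of problems in [GWB25], the largest growth of $TJ_{\rm avg}$ that guarantees polynomial width lies between $\log d$ and $(\log d)^{5/2}$. We do not close this gap.

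Our activation depends on $d$, though its regularity constants do not. An example with a fixed activation and polynomial $J_{\max}$ would be of interest. We make no claim for $m<d^{25}$, a range already below the width $d^{52}$ that [GWB25] require for this target. Finally, the upper bound in Theorem 1(b) is proved only on $[0,\tau_1d]$, the interval on which we exhibit the failure.

## A Proofs of Lemmas on the Neuron Dynamics

### A.1 Notations

We first fix a small absolute constant $\zeta\in(0,\frac12)$. Wherever $\zeta$ is required to be small, the other constants involved do not depend on it. We then fix $\tau_1\le\frac1{12}$ with $S(\tau_1)\ge1-\zeta/2$. Set
$$R=d^{1/100},\qquad\mu=18\sqrt{\log d/d},\qquad\hat\alpha=|\alpha|+\mu,\qquad\hat z=\sqrt d\,\hat\alpha,\qquad\langle z\rangle=\max(1,|z|).$$
Note that $\mu^3\lesssim\varepsilon$. The constant $\kappa$ is chosen last, so that each of the finitely many factors $A^C$ below is at most $R^{1/100}$. We always take $d$ large. Appendices A–D use intrinsic time unless stated otherwise.

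A law $\rho$ is *$\mu'$-dispersed* if $\rho(|u\cdot w|>\mu')\le d^{-10}$ for every unit vector $u\perp e_1$. It is *regular* if it is $(\mu/3)$-dispersed and the distribution function of $z$ is uniformly within $d^{-1/2}$ of $\Phi$.

Under $\rho_0$ we have $\mathbb P(|u\cdot w|>5\sqrt{\log d/d})\le2d^{-12.5}$, and the law of $z$ is within $O(1/d)$ of a standard normal in total variation [DF87]. So $\rho_0$ is regular. Slabs and halfspaces have VC dimension $O(d)$, so the expected supremum of their empirical deviations is $O(\sqrt{d/m})$ [Ver18, Section 8.3]. Hence, for $m\ge d^{25}$, the following event has high probability:

> $\mathcal R$: the initial sample is regular, and stays regular if each point is moved by at most $d^{-2}$.

The *lifetime* $\tau^\dagger$ of a solution is the smaller of $\tau_1$ and the first time that $c\le1-\zeta$. Up to that time, (1) reads $\dot w=d\,V(w)$ with
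$$V=\frac\nu c=P_w\big[(\alpha^3-d^{-3/2}F)e_1-g(w)\big],\tag{4}$$
$$g(w)=\frac1c\int\Big[\big((w\cdot w')^3+\varepsilon\big)w'-\big((\alpha\alpha')^3+\varepsilon\big)\alpha'e_1\Big]d\rho(w').$$

We call a field of the form (4) on $[0,\bar\tau]\subset[0,\tau_1]$ *tame* if $|F|\le2A$ and
$$|g|\lesssim\hat\alpha^2\chi,\qquad\|\nabla g\|\lesssim\hat\alpha\chi,\qquad|g^\perp|\lesssim(\zeta^{3/4}|\alpha|^3+\varepsilon)\mu,\tag{5}$$
for some function $\chi(\tau)$ with $d^{-2/3}\le\chi\lesssim\mu$ and $\|\chi\|_{L^2}\preccurlyeq d^{-2/3}$. Convex combinations of tame fields are tame. The *exit time* $\tau_e$ of a characteristic is the first time that $|z|\ge R$.

### A.2 Dispersion of the Neurons

**Lemma 3 (Characteristics).** *Every characteristic of a tame field has the following properties.*

*(i) $\dot z=(1-\alpha^2)(z^3-F)+O(\hat z^2\sqrt d\,\chi)$. While $|z|\le R$, we have $\dot z=z^3-F+{\rm err}$ with $\int|{\rm err}|\le R^{-10}$.*

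*(ii) If $|z|\ge A$ and $|\alpha|\le1-1/R$, then $\dot z=(1+o(1))(1-\alpha^2)z^3$. Consequently $|\alpha|\ge1-1/R$ from time $\tau_e+CR^{-2}$ on, and*
$$\int d|\alpha|^3\mathbf 1\{|\alpha|\le\tfrac12\}\,d\tau\lesssim1,\qquad\int z^2\mathbf 1\{|\alpha|\le\tfrac12\}\,d\tau\preccurlyeq1.$$

*(iii) $v(\tau)=\vartheta\,v(0)+y$ with $0<\vartheta\le\frac32$ and $|y|\le\mu/6$.*

**Proof.** Part (i) is the first coordinate of (4). The integrated error is $\preccurlyeq R^2d^{-1/6}+R^5/d$.

In (ii), the relative error in $\dot z$ is $O(A^{-2}+\sqrt d\mu/A+\mu R)=o(1)$. The consequences follow by integrating in $z$. The region $|z|<A$ contributes at most $A^3/\sqrt d$ and $A^2$ to the two integrals.

For (iii), we have $\dot v=-d(\varkappa v+g^\perp)$ with $\varkappa=\alpha^4-\alpha d^{-3/2}F-w\cdot g$. Let $\vartheta v(0)$ and $y$ be the two terms of Duhamel's formula. By (5), $|w\cdot g|\lesssim(\hat\alpha^3+\varepsilon)\mu$. Thus $\varkappa\ge\alpha^4/2$ when $|z|\ge A$, and $|\varkappa|+\alpha^4\preccurlyeq d^{-2}$ otherwise. It follows that $\vartheta\le1+o(1)$ and
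$$|y|\lesssim\mu\Big(d\varepsilon+\zeta^{3/4}\int_0^\tau d|\alpha(s)|^3e^{-\frac d2\int_s^\tau\alpha^4}ds\Big).$$
The integral is $O(1)$: use (ii) where $|\alpha|\le\frac12$, and $|\alpha|^3\le2\alpha^4$ elsewhere. Since $d\varepsilon\to0$, a small $\zeta$ gives $|y|\le\mu/6$. ∎

**Lemma 4 (Tameness).** *The field of a solution with regular initial law is tame on $[0,\tau^\dagger]$.*

**Proof.** Let $[0,\bar\tau]\subset[0,\tau^\dagger]$ be the largest interval on which all characteristics have $\vartheta\le2$ and $|y|\le\mu/3$. The solution is $\mu$-dispersed there. We show that its field is tame on this interval. Lemma 3(iii) and continuity then force $\bar\tau=\tau^\dagger$.

Since $c\ge\frac12$, we have $|F|\le2A$. Put
$$p=\int|\alpha|^3\beta\,d\rho,\qquad\chi=d^{-2/3}+\min(\mu,\mu^{2/3}p^{1/3}).$$
Hölder's inequality gives $\int|\alpha'|\min(\mu,\beta')d\rho\le\chi$ and $\int|\alpha'|^3d\rho\le\zeta^{3/4}$.

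Fix $w$ and unit vectors $u,\tilde u\perp e_1$. Outside a set of $w'$ of mass $3d^{-10}$, each of $|v\cdot v'|$, $|u\cdot w'|$ and $|\tilde u\cdot w'|$ is at most $\min(\mu,\beta')$. The exceptional set contributes less than each of the bounds below. Off it, $|w\cdot w'|\le\hat\alpha$ and $|(w\cdot w')^j-(\alpha\alpha')^j|\lesssim\hat\alpha^{j-1}\min(\mu,\beta')$ for $j=2,3$. Therefore
$$|g_1|\lesssim\hat\alpha^2\chi,\qquad|g^\perp|\lesssim|\alpha|^3\min(\zeta^{3/4}\mu,p,\chi)+\varepsilon\mu .$$
Next,
$$\nabla g=\frac3c\int\big[(w\cdot w')^2w'w'^\top-\alpha^2\alpha'^4e_1e_1^\top\big]d\rho .$$
Its $(e_1,e_1)$, $(e_1,u)$ and $(u,\tilde u)$ entries are $O(\hat\alpha\chi)$, $O(\hat\alpha^2\chi)$ and $O(\hat\alpha^2\mu^2)$. This proves (5).

It remains to bound $\|\chi\|_{L^2}$. For almost every time, the latitude of a neuron satisfies
$$\frac1d\frac{d}{d\tau}\arcsin|\alpha|\ \ge\ |\alpha|^3\beta-\beta(2\varepsilon+|g_1|)-|\alpha||g^\perp|\ \ge\ \tfrac12|\alpha|^3\beta-C\alpha^4p-C\varepsilon .$$
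As $\int\alpha^4d\rho\le\zeta$, the $\rho$-average of the right side is at least $p/4-C\varepsilon$. Latitudes are bounded, so $\int p\,d\tau\lesssim1/d$. Hence $\|\chi\|_{L^2}\le\|\chi\|_{L^3}\preccurlyeq d^{-2/3}$. ∎

### A.3 Reduction to One Dimension

Fix a solution with regular initial law and a time $0<\tau\le\tau^\dagger$. Let $Z_\pm$ solve $\dot Z=Z^3-F$ on $[0,\tau)$ and tend to $\pm\infty$ at $\tau$. To construct them, note that $U_\pm=1/(2Z_\pm^2)$ must solve
$$\dot U_\pm=-1\pm F\,k(U_\pm),\qquad U_\pm(\tau)=0.\tag{6}$$
Solve this backward for a short time and then continue $Z_\pm$, which cannot blow up backward in time. We have $Z_-<Z_+$.

**Lemma 5 (Escaped Mass).** *Up to errors $O(1/R)$,*
$$c(\tau)=\Phi(Z_+(0))-\Phi(Z_-(0)),\qquad r(\tau)=1-\Phi(Z_+(0))-\Phi(Z_-(0)).$$

**Proof.** Let each of $z_1,z_2$ be either the $z$-coordinate of a neuron or one of $Z_\pm$. Suppose $z_1(0)\le A$ and $z_2(0)\ge z_1(0)+1/R$. We claim that $z_1$ cannot reach $R^{0.9}$ while $z_2$ has stayed below $R$.

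Suppose it does. Then $z_1>-A$ until that time, since a trajectory at or below $-A$ never returns. By Lemma 3(i), the gap $z_2-z_1$ grows at the nonnegative rate $z_1^2+z_1z_2+z_2^2$, up to a forcing of total size $2R^{-10}$. So the gap stays positive. When $z_1$ reaches $R^{0.9}$, the gap is at least
$$\frac1{2R}\exp\Big(\int3z_1^2\mathbf 1\{z_1\ge A\}\Big)\ge\frac1{2R}\Big(\frac{R^{0.9}}A\Big)^{5/2}>R,$$
which is a contradiction. The reflected claim holds in the same way.

All but mass $O(1/R)$ of the neurons start in $[-A,A]$ at distance at least $1/R$ from both $Z_\pm(0)$. Consider such a neuron, and note that going from $R^{0.9}$ to $R$ takes time at least $R^{-1.8}/3$.

- If $z(0)>Z_+(0)$, the claim gives $\tau_e\le\tau-R^{-1.8}/3$. So $\alpha(\tau)\ge1-1/R$.
- If $z(0)<Z_-(0)$, then likewise $\alpha(\tau)\le-1+1/R$.
- Otherwise, $|z|$ can reach $R^{0.9}$ only after one of $|Z_\pm|$ has reached $R$, hence after time $\tau-R^{-2}$. So $|\alpha(\tau)|\le R/\sqrt d$.

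Regularity of the initial law gives both formulas. ∎

**Lemma 6 (The Delay Equation).** *Let $W=-k*F$, $I=k*|F|$ and $Q(\tau)=\sup_{s\le\tau}k(\tau-s)|F(s)|$. There is an absolute $\eta_1>0$ such that, at every $\tau\le\tau^\dagger$ where $Q+I/\tau^2\le\eta_1$,*
$$c=S+O(I+1/R),\qquad|F-aW|\lesssim aI\,(Q+I/\tau^2)+A/R.$$

**Proof.** While $U_\pm(s)/(\tau-s)\in[\frac12,2]$, equation (6) gives $|\dot U_\pm+1|\le3Q$. Hence $U_\pm(s)=(\tau-s)(1+O(Q))$ on all of $[0,\tau)$. Integrating (6) gives $U_\pm(0)=\tau\pm W(\tau)+O(QI)$.

Now $\Phi(Z_\pm(0))=\frac12(1\pm S(U_\pm(0)))$, and $(\log q)'=O(\tau^{-2})$ on $[\tau/2,2\tau]$. Lemma 5 thus gives the formula for $c$, and
$$r=q\big(W+O(QI+I^2/\tau^2)\big)+O(1/R).$$
Substitute both into $F=Ar/c$. ∎

Call a solution *calm* on $[0,\bar\tau]$ if $\bar\tau\le\tau^\dagger$ and $|F|\le R^{-1/3}$ there. For a calm solution with regular initial law, Lemma 6 gives
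$$c=S+O(R^{-1/3}),\qquad|F-aW|\le R^{-3/5}.\tag{7}$$
In particular $c>1-\zeta$, so before $\tau_1$ calmness can end only through the bound on $F$. A regular law has $|F|\preccurlyeq d^{-1/2}$, so every such solution starts calm. The mean-field solution is calm on $[0,\tau_1]$.

## B Analysis of the Delay Equation

On $(0,\tau_1]$ we have
$$(\log a)'=\frac1{4\tau^2}-\frac3{2\tau}+\frac qS\in\Big[\frac1{8\tau^2},\frac1{4\tau^2}\Big].$$
Hence $a$ increases, $\ell$ decreases, and $\theta(\tau)\le20\tau^2/\ell(\tau)$. Also $1/\ell\lesssim A^{2/5}$ and $q\ell\lesssim A^{-2/5}$.

Define $\tau_0$ by $\theta(\tau_0)=\sqrt{\log d}$, and put $\ell_0=\ell(\tau_0)$. Since $A^{2/5}\ge\log d$, we have $\tau_0\to0$. Uniformly over $\tau\in[\tau_0,\tau_1]$ and bounded $u$,
$$\ell(\tau)=o(\tau^2),\qquad a(\tau)\ge1,\qquad a(\tau+u\ell(\tau))/a(\tau)\to1.\tag{8}$$
In particular $1/\tau_0\preccurlyeq1$. For $s\le\tau$ we have $\tau-s\le\ell(s)(\theta(\tau)-\theta(s))$, and so
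$$k(\tau-s)a(s)\lesssim\frac{(\theta(\tau)-\theta(s))^{3/2}}{\ell(s)},\qquad k'(\tau-s)a(s)\lesssim\frac{(\theta(\tau)-\theta(s))^{1/2}}{\ell(s)\ell(\tau)}.\tag{9}$$

Define
$$\mathcal Ly(\tau)=\int_0^\tau(1+\theta(\tau)-\theta(s))^{3/2}|y(s)|\,d\theta(s),\qquad\|y\|_{\gamma,\tau}=\sup_{s\le\tau}e^{\gamma(\theta(\tau)-\theta(s))}|y(s)|.$$
Then
$$|\mathcal Ky|\lesssim\mathcal Ly,\qquad\|\mathcal Ly\|_{\gamma,\tau}\lesssim(\gamma^{-1}+\gamma^{-5/2})\|y\|_{\gamma,\tau}.\tag{10}$$

Let $k_0(u)=u^{3/2}/\Gamma(\frac52)$. The equation $y+k_0*y=f$ has the solution $y=f-G*f$, where $G$ has Laplace transform $(1+p^{5/2})^{-1}$. As in [GM97], we invert this transform by collecting the residues at $\omega=e^{2\pi i/5}$ and $\bar\omega$, and the integral along the negative axis:
$$G(u)=-\tfrac45\,{\rm Re}(\omega e^{\omega u})+G_0(u),\qquad G_0(u)=\frac1\pi\int_0^\infty\frac{e^{-pu}p^{5/2}}{1+p^5}dp.\tag{11}$$
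The function $G_0$ is integrable on $(0,\infty)$.

**Lemma 7 (Doubling).** *There is an absolute $\eta_0\in(0,\frac14)$ with the following property. Let $\tau\ge\tau_0$ and $\tau'=\tau+11\ell(\tau)\le\tau_1$. Let $W,Y$ be bounded measurable functions on $[0,\tau']$ with $M:=|W(\tau)|>0$. If $|Y-W|\le\eta_0M$ and $|W+\mathcal KY|\le\eta_0M$ on $[0,\tau']$, then $\sup_{[0,\tau']}|W|>2M$.*

**Proof.** Take $M=1$ and suppose $|W|\le2$, so that $|Y|\le3$. Write times as $\tau+u\ell(\tau)$, and put $\tilde a=a/a(\tau)$ and $y=\tilde aY$. By the definition of $\ell$, we have $\mathcal KY=k_0*y$, where the convolution starts at $u=-\tau/\ell(\tau)$. Thus $y+k_0*y=f$ with
$$|f|\le2\eta_0+3|\tilde a-1|.$$

We have $0\le\tilde a\le1$ for $u\le0$, and $\tilde a\to1$ locally uniformly by (8). Since $G_0$ is integrable, $f-G_0*f=O(\eta_0)+o(1)$ on $[0,11]$. Split the convolution with the exponential part of (11) at $u=0$. For some $B\in\mathbb C$, this gives
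$$y(u)={\rm Re}(Be^{\omega u})+O(\eta_0)+o(1),\qquad0\le u\le11.$$
Choose $\eta_0$ so that the error is at most $\frac14$. Since $|y(0)|\ge\frac34$, we get $|B|\ge\frac12$.

As $4\,{\rm Im}\,\omega>\pi$, the number $Be^{\omega u}$ is real for some $u\in[7,11]$. There $|y(u)|\ge\frac12e^{7\cos(2\pi/5)}-\frac14>4$. This contradicts $|y|\le3+o(1)$. ∎

## C Comparing Two Trajectories

### C.1 The Equation for the Difference

Let $\rho^0,\rho^1$ be solutions with regular initial laws, each in its own intrinsic time, and both calm on $[0,\bar\tau]$. Let $V^0,V^1$ be their fields. For $i\le m$ and $\lambda\in[0,1]$, let $w_i^\lambda$ be a characteristic of the tame field $(1-\lambda)V^0+\lambda V^1$. We assume that $w_i^\lambda(0)$ is smooth in $\lambda$, and that its empirical law is regular for each $\lambda$. By Lemma 3(iii), these laws stay $\mu$-dispersed.

Put $\Delta=\partial_\lambda w_i^\lambda$, which is tangent to the sphere. In this subsection, $\mathbb E$ and $\mathbb P$ refer to a uniform choice of $(i,\lambda)$. Let $h>0$, and let $\varphi:[0,\infty]\to[0,1]$ be supported in $[\tau_0,\tau_0+\ell_0]$ with Lipschitz constant $\preccurlyeq1$. We assume:

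- **H1.** At time $0$, $\sqrt d\,\Delta_1=h|z|^3\varphi(1/(2z^2))+O(h/d)$ and $\sqrt d\,|\Delta|\preccurlyeq h$.
- **H2.** For $\lambda=0,1$, the first and fourth moment tensors of $\rho^\lambda$ stay within $hd^{-3}$, in Frobenius norm, of those of the empirical law of the $w_i^\lambda$.

Define
$$N=\mathbb E|\Delta|,\qquad f=\frac{A\,\mathbb E\Delta_1}{c(\rho^0)},\qquad W=-k*f.$$

**Proposition 8 (Dynamics of the Difference).** *There is a continuous nondecreasing function $E\ge0$ such that the following hold for every $\tau\le\bar\tau$, with $\delta_\tau=R^{-1/7}(h+E(\tau))$.*

*(a) $E(\tau)\le o(1)\,\mathcal L(h\varphi+|W|+E)(\tau)+R^{-1/7}h$.*

*(b) There is a function $Y$ on $[0,\tau]$ with $|Y-W-h\varphi|\le CE+\delta_\tau$ and $|W+\mathcal KY|\le\delta_\tau$.*

*(c) $N(\tau)\le d^2(h+E(\tau))$.*

**Proof.** Define
$$n(\tau)=\int_0^\tau N,\qquad E_1=(\log d)^{3/2}\,k*N,\qquad E_2(\tau)=\int_0^\tau q\,(h\varphi+|W|+E_1),\qquad E=E_1+E_2.$$
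Fix $\tau$ and put $\mathcal N=h+n(\tau)$. On $[0,\tau]$, the functions $h\varphi,W,E_1,E_2$ have suprema and Lipschitz constants $\preccurlyeq\mathcal N$. Call a quantity *negligible*, written ${\rm negl}$, if the mean of its absolute value is $\preccurlyeq R^{-1/6}\mathcal N$.

*Step 1: The forcing.* By H2, up to an error $O(hd^{-3})$,
$$\nu(w,\rho^1)-\nu(w,\rho^0)=-P_w\,\mathbb E'\big[((w\cdot w')^3+\varepsilon)\Delta'+3(w\cdot w')^2(w\cdot\Delta')w'\big],$$
where $(w',\Delta')$ is an independent copy of $(w,\Delta)$. Also $|c(\rho^1)-c(\rho^0)|\lesssim N+hd^{-3}$, and calmness gives $|\nu(w,\rho^1)|\lesssim\hat\alpha^3$.

For fixed $(w',\Delta')$, dispersion gives $|w\cdot w'|\le\hat\alpha$ and $|w\cdot\Delta'|\le\hat\alpha|\Delta'|$, except with probability $2d^{-10}$. Therefore
$$d^{3/2}|V^1-V^0|\lesssim(A+\hat z^3)N+b,\qquad d^{3/2}(V^1-V^0)_1=-f+O(\hat z^3N+b).$$
Here $b\ge0$ collects the exceptional pairs and the error from H2, so $\mathbb Eb\lesssim d^{-8}N+hd^{-3/2}$. In the second formula, the projection $P_w$ contributes $O(A|\alpha|N)$, which is $O(\hat z^3N)$.

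*Step 2: A bound for one neuron.* The derivative of $\alpha^3P_we_1$ in the direction $\Delta$ is $3\alpha^2\Delta_1e_1-4\alpha^3\Delta_1w-\alpha^4\Delta$. The rest of (4) has derivative $O(\hat\alpha\chi)$. Put $\varrho=\sqrt d\,\chi\hat z^2/\langle z\rangle$, so that $d\hat\alpha\chi\le\varrho$. Using $|\Delta_1|\le\beta|\Delta|$, we obtain
$$\begin{aligned}\dot\Delta_1&=d(3\alpha^2-5\alpha^4)\Delta_1+O(\varrho|\Delta|)+d(V^1-V^0)_1,\\ \tfrac d{ds}|\Delta|&\le\big(d(3\alpha^2-4\alpha^4)+C\varrho\big)|\Delta|+d|V^1-V^0|,\\ \tfrac d{ds}|\Delta^\perp|&\lesssim(d|\alpha|^3+\varrho)|\Delta|+d|V^1-V^0|.\end{aligned}\tag{12}$$
Let $B=\sqrt d\,|\Delta|/\langle z\rangle^3$. By Lemma 3(i), the growth of $\langle z\rangle^3$ cancels the term $3d\alpha^2$ up to $O(1+\varrho)$, and
$$\dot B\le(-d\alpha^4+C+C\varrho)B+C(1+A\langle z\rangle^{-3})N+Cb.$$

Where $|\alpha|\ge\frac12$ we have $\varrho\lesssim d\mu=o(d\alpha^4)$. The integral of $\varrho$ over the remaining times is $\preccurlyeq d^{-1/6}$, by Cauchy–Schwarz and Lemma 3(ii). Moreover $|\Delta|\le(1+d|\alpha|^3)B$. Grönwall's inequality and Lemma 3(ii) now give, for any $s_0\le\tau$,
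$$\sup_{[s_0,\tau]}B+\int_{s_0}^\tau(d\alpha^4B+|\Delta|)\ \lesssim\ B(s_0)+\int_{s_0}^\tau\big((1+A\langle z\rangle^{-3})N+b\big).\tag{13}$$
For $s_0=0$, the right side has mean $\preccurlyeq\mathcal N$. This has three consequences.

- $N(\tau)\le d\,\mathbb EB(\tau)\preccurlyeq d\mathcal N$.
- $\int_0^\tau\varrho B$ is negligible.
- The integral of $|\Delta|$ before $\tau_e$ is negligible, since there $|\Delta|\le R^3d^{-1/2}B$. The integral of $|\Delta_1|$ after $\tau_e+CR^{-2}$ is negligible, since there $\beta\lesssim R^{-1/2}$.

*Step 3: The shift of the exit time.* While $1\le|z|\le R$, Lemma 3(i) gives $\frac d{ds}(2z^2)^{-1}=-1+O(R^{-1/3}+|{\rm err}|)$. Since $\tau_1\le\frac1{12}$, a neuron with $\tau_e\le\tau$ therefore has $|z|>1$ throughout, and
$$(2z(s)^2)^{-1}=(\tau_e-s)_++O(R^{-1/3}).$$
Conversely, $(2z(0)^2)^{-1}\le s-CR^{-1/3}$ implies $\tau_e\le s$. Hence
$$\mathbb P(\tau_e\le s)=1-S(s)+O(R^{-1/3}),\qquad s\le\tau.\tag{14}$$

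For a neuron with $\tau_e\le\tau$, put $\psi(\alpha)=|\alpha|^{-3}(1+|\alpha|)^{-1}$ and $\Lambda=\psi\Delta_1/d$. Then $|\Lambda|\le\beta B$ and $d^{-3/2}\psi=k(\tau_e-s)+O(R^{-1/3})$. The function $\psi(\alpha)\alpha^3(1-\alpha^2)={\rm sgn}\,\alpha-\alpha$ has derivative $-1$, and $|\psi'|\lesssim\psi/|\alpha|$. So (12) and Lemma 3(i) give
$$\dot\Lambda=-\Delta_1-k(\tau_e-s)f+O\big((1+(\log d)^{3/2}k(\tau_e-s))N\big)+O\big((R^{-1/3}+\varrho)B+AR^{-1/3}N+b\big).$$
The last term has negligible integral. By H1, $\Lambda(0)=h\varphi(\tau_e)+{\rm negl}$. Thus, for $s_1\in[\tau_e,\tau]$,
$$\Lambda(s_1)+\int_0^{s_1}\Delta_1=(h\varphi+W)(\tau_e)+O\big(n(s_1)+E_1(\tau_e)\big)+{\rm negl}.\tag{15}$$

*Step 4: Proof of (a) and (c).* Integrating the third line of (12) up to $\tau_e$ gives $\sqrt d\,|\Delta^\perp(\tau_e)|/R^3\lesssim n(\tau)+{\rm negl}$. We also have
$$B(\tau_e)\le2|\Lambda(\tau_e)|+\sqrt d\,|\Delta^\perp(\tau_e)|/R^3.$$
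Bound $\Lambda(\tau_e)$ by (15), and apply (13) with $s_0=\tau_e$, after which $A\langle z\rangle^{-3}\le1$. For every neuron, this yields
$$\int_0^\tau|\Delta|\lesssim\mathbf 1\{\tau_e\le\tau\}\big((h\varphi+|W|+E_1)(\tau_e)+n(\tau)\big)+{\rm negl}.$$
We average using (14) and integration by parts. Since $\mathbb P(\tau_e\le\tau)\le\zeta$ is small, the terms in $n(\tau)$ can be moved to the left. This gives
$$n(\tau)\lesssim E_2(\tau)+A^CR^{-1/6}h.$$
Hence $\mathcal N\lesssim h+E(\tau)$, which proves (c).

This bound on $n$ holds at every time. Since $k*N=k'*n$ and $q\le a/A$, it implies
$$E_1\lesssim\frac{(\log d)^{3/2}}A\,\mathcal K(h\varphi+|W|+E_1)+A^CR^{-1/6}h.$$
Since $q\ell=o(1)$, we also have $E_2\le o(1)\mathcal L(h\varphi+|W|+E_1)$. Together with (10), these prove (a).

*Step 5: Proof of (b).* By Step 2, $\Delta_1$ is concentrated on $[\tau_e,\tau_e+CR^{-2}]$, up to a negligible integral. By (7), we may replace $c(\rho^0)$ by $S$ in the definition of $f$. Hence, uniformly in $s\le\tau$,
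$$W(s)=-A\,\mathbb E\Big[\mathbf 1\{\tau_e\le\tau\}\frac{k(s-\tau_e)}{S(\tau_e)}Y_e\Big]+{\rm negl},\qquad Y_e=\int_0^{\min(\tau,\,\tau_e+CR^{-2})}\Delta_1 .$$

If $s_1=\tau_e+CR^{-2}\le\tau$, then $\Lambda(s_1)$ is negligible and $n(s_1)\lesssim E_2(\tau_e)+{\rm negl}$. By (15), a negligible change of $Y_e$ then achieves
$$|Y_e-(h\varphi+W)(\tau_e)|\le CE(\tau_e).$$
If instead $s_1>\tau$, then $k(s-\tau_e)\lesssim R^{-3}$. We may then replace $Y_e$ by $(h\varphi+W)(\tau_e)$ at negligible cost.

Split $[0,\tau]$ into at most $R^{1/6}$ intervals of length at most $R^{-1/6}$. On each, let $Y$ be the conditional mean of $Y_e$ given that $\tau_e$ lies in it. If that event has probability zero, let $Y=h\varphi+W$. The Lipschitz bounds give the first inequality in (b). By (14), the probability of each interval is the integral of $q$ over it, up to $O(R^{-1/3})$. Summing over the intervals gives $W=-\mathcal KY+{\rm negl}$, which is the second inequality. ∎

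**Corollary 9 (Growth Bound).** *For a large absolute constant $\gamma_1$ and all $\tau\le\bar\tau$,*
$$\big\||W|+E\big\|_{\gamma_1,\tau}\lesssim h\|\varphi\|_{\gamma_1,\tau}+R^{-1/8}h\,e^{\gamma_1\theta(\tau)}.$$

**Proof.** Since $\mathcal K1\lesssim A$, parts (a) and (b) give $|W|+E\lesssim\mathcal L(h\varphi+|W|+E)+R^{-1/8}h$. Apply (10) with $\gamma_1$ large. ∎

### C.2 Proof of Theorem 1(b)

Since $A^{2/5}\ge\log d$, we have $m\ge d^{C_0}$. Work on $\mathcal R$. Take $\rho^0=\rho^{\rm MF}$, $\rho^1=\hat\rho^m$, $w_i^\lambda(0)=w_i$, $\varphi=0$ and $h=d^5/\sqrt m$. Then H1 is trivial, and so is H2 for $\lambda=1$.

For $\lambda=0$, each moment error in H2 is an average of $m$ independent centered tensors. These have norm $O(1)$ and $\tau$-derivative $O(d)$. Bounding the error by its initial value plus the integral of its derivative shows that its supremum has expectation $O(d/\sqrt m)$. So H2 holds with high probability.

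As long as the network is calm, Proposition 8(c) and Corollary 9 give
$$N\lesssim d^7e^{\gamma_1\theta(\tau_1)}m^{-1/2}\le m^{-1/3},$$
provided $C_0$ is large. At equal intrinsic times, the moment tensors of the two solutions then differ by $O(m^{-1/3})$. In particular, the network has $|F|\lesssim Am^{-1/3}=o(R^{-1/3})$, so it stays calm up to $\tau_1$.

The real times $d\int d\tau/c$ of the two solutions differ by $O(dm^{-1/3})$. Moments are $O(1)$-Lipschitz in real time, and $\tau(t)\le t/d$. By (2), $\mathcal E=O(dm^{-1/3})$, which is at most $m^{-1/4}$. ∎

## D Proof of the Lower Bound

Throughout this appendix, $d^{25}\le m\le\exp(A^{2/5}/C_0)$. In particular $A^{2/5}\ge C_0\log d$.

Both propositions below use the following construction. Given a continuous function $W$ and a level $M_0$, put $M_j=2^jM_0$, and let $\tau^{(j)}$ be the first time that $|W|=M_j$. We say that $W$ *doubles up to step $j$* if $\tau^{(0)}\ge\tau_0$ and $\tau^{(i+1)}\le\tau^{(i)}+11\ell(\tau^{(i)})$ for all $i<j$. By (8), each such step increases $\theta$ by at most $12$.

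### D.1 Symmetry Breaking

**Proposition 10.** *With high probability, the network is not calm on $[0,\tau_1/8]$.*

**Proof.** Fix a smooth nonzero function $\varphi_0:\mathbb R\to[0,1]$ supported in $[0,1]$. Put
$$\varphi(s)=\varphi_0\big((s-\tau_0)/\ell_0\big),\qquad X(z)=|z|^3\varphi\big(1/(2z^2)\big).$$
For $0\le l\le d$, let $\Psi_l$ be the map of the sphere that sends $z$ to $z+(l/m)X(z)$ and preserves the direction of $v$. Let $\mathcal A_l$ be the event that the network started from $(\Psi_lw_i)_{i\le m}$ is calm on $[0,\tau_1/8]$.

On the support of $X$, the quantities $|z|$, $|X|$, $|X'|$ and the derivative of the log-density of $z$ are all $\preccurlyeq1$. So the image of $\rho_0$ under $\Psi_l$ has density $1+O(A^Cd/m)$ with respect to $\rho_0$. The $\chi^2$-divergence between the $m$-fold products is then $\preccurlyeq d^2/m$. Hence $\mathbb P(\mathcal A_l)=\mathbb P(\mathcal A_0)+o(1)$, uniformly in $l$.

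We show that on $\mathcal R$ at most one $\mathcal A_l$ occurs. This gives $\mathbb P(\mathcal A_0)\le1/d+o(1)$, as required.

Suppose that $\mathcal A_l$ and $\mathcal A_{l'}$ both occur, with $l<l'$. Interpolate linearly between the two initial values of each $z_i$. Then H1 and H2 hold with $h=(l'-l)/m$. Let $W$ and $E$ be as in Proposition 8.

*The perturbation excites the growing mode.* On $[0,\tau_0]$, Corollary 9 gives $|W|+E\le R^{-1/9}h$, because $\theta(\tau_0)=\sqrt{\log d}$. Fix $L\ge1$ and let $\tau=\tau_0+L\ell_0$. Corollary 9 gives $\||W|+E\|_{\gamma_1,\tau}=O_L(h)$, and then Proposition 8(a) gives $E(\tau)=o(h)$.

Take $Y$ from Proposition 8(b). Its values on $[0,\tau_0]$ contribute $O(AR^{-1/9}h)=o(h)$ to $\mathcal KY$. By (8), the function $y(u)=Y(\tau_0+u\ell_0)$ therefore solves $y+k_0*y=h\varphi_0+o(h)$ on $[0,L]$. Hence
$$W(\tau_0+u\ell_0)=-h\,(G*\varphi_0)(u)+o(h),\qquad0\le u\le L.$$
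The integral $\int_0^1e^{-\omega u}\varphi_0(u)du$ has positive real part, since ${\rm Im}\,\omega<\pi/2$. By (11), $G*\varphi_0$ is unbounded. So with $M_0=2h/\eta_0$ and a suitable absolute $L$, we have $\tau^{(0)}\in[\tau_0,\tau_0+L\ell_0]$.

*The growth continues.* Suppose $W$ doubles up to step $j$ and $\tau'=\tau^{(j)}+11\ell(\tau^{(j)})\le\tau_1/8$, but $|W|\le2M_j$ on $[0,\tau']$. Take $\gamma=1/20$, so that $e^{12\gamma}<2$. The doubling property and the bound on $[0,\tau_0]$ give
$$\|W\|_{\gamma,\tau'}+h\|\varphi\|_{\gamma,\tau'}\lesssim M_j,\qquad R^{-1/7}h\,e^{\gamma\theta(\tau')}=o(M_j).$$
By Proposition 8(a) and (10), $E(\tau')=o(M_j)$. Since $h\le\eta_0M_j/2$, the function $Y$ from Proposition 8(b) meets the hypotheses of Lemma 7. This is a contradiction. Hence $W$ doubles up to step $j+1$.

Both networks are calm, so $|f|\lesssim R^{-1/3}$ and $|W|<1$. As $M_0\ge1/m$, the induction must reach the end of $[0,\tau_1/8]$ within $\log_2m+1$ steps. Therefore
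$$\theta(\tau_1/8)\le\sqrt{\log d}+2L+12(\log_2m+1).$$
The left side is a fixed positive multiple of $A^{2/5}$, so this is false for large $C_0$. ∎

### D.2 Growth to a Constant Error

**Proposition 11.** *There is an absolute $\delta_1>0$ with the following property. If a solution with regular initial law is not calm on $[0,\tau_1/8]$, then $c(\tau)\le S(\tau)-\delta_1$ for some $\tau\le\min(\tau^\dagger,\tau_1/2)$.*

**Proof.** Put $\tau_2=\tau_1/2$. If $\tau^\dagger\le\tau_2$, then $c(\tau^\dagger)=1-\zeta\le S(\tau^\dagger)-\zeta/2$, and we are done. So assume $\tau^\dagger>\tau_2$. Now let $W=-k*F$ and $M_0=R^{-1/2}$.

*Step 1: Start of the growth.* Let $\tau_c\le\tau_1/8$ be the first time that $|F|=R^{-1/3}$. By (7) and $a\lesssim A$, we have $|W(\tau_c)|>M_0$. On $[0,\tau_c]$, (7) also gives $|W|\le\mathcal K|W|+R^{-3/5}$. By (10), this implies $|W|\lesssim R^{-3/5}e^{C\theta}$. Thus $\tau^{(0)}\in[\tau_0,\tau_c]$.

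*Step 2: Growth to amplitude $\ell$.* Let $\eta>0$ be a small absolute constant. Suppose that $W$ doubles up to step $j$, that $M_j\le\eta\,\ell(\tau^{(j)})$, and that
$$|F-aW|\le\tfrac12\eta_0(1+a)M_i\quad\text{on }[0,\tau^{(i+1)}]\tag{$*_i$}$$
for every $i<j$. These conditions hold for $j=0$. We show that $(*_j)$ holds and that $W$ doubles up to step $j+1$.

Put $\tau'=\tau^{(j)}+11\ell(\tau^{(j)})$. Since $M_j\le1$, we have $j\le\log d$. So $\theta(\tau')\le\theta(\tau_1/8)+12(\log d+1)$, which gives $\tau'\le\tau_1/4$ for large $C_0$.

Let $\tau^{(j)}\le\tau\le\min(\tau',\tau^{(j+1)})$, and suppose that $|F-aW|\le\eta_0(1+a)M_j$ on $[0,\tau]$. This holds strictly for $\tau=\tau^{(j)}$, by (7) or $(*_{j-1})$. Then $|F|\le3(1+a)M_i$ on $[0,\min(\tau,\tau^{(i+1)})]$ for every $i\le j$. Sum (9) over the doubling steps, and use $\theta^{5/2}\lesssim A$ for the times before $\tau^{(0)}$. At time $\tau$, this gives
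$$I+\ell Q+\ell|\dot W|\lesssim\sum_{i\le j}(j+1-i)^{3/2}M_i+AM_0\lesssim M_j+AM_0 .$$
Since $\ell\le\tau^2$, we get $Q+I/\tau^2\lesssim\eta+o(1)$. Lemma 6 therefore applies, and
$$|F-aW|\lesssim\frac{a(M_j+AM_0)^2}\ell+\frac AR\lesssim(\eta+o(1))(1+a)M_j .$$
For small $\eta$, this improves the assumed bound by a factor of two. By continuity, the bound in $(*_j)$ holds up to $\min(\tau',\tau^{(j+1)})$.

Put $Y=W+(F-aW)/(1+a)$. Then $Y-W=F-aY$ is at most $\eta_0M_j$ in absolute value, and so is $W+\mathcal KY=k*(aY-F)$. Lemma 7 now forces $\tau^{(j+1)}\le\tau'$. This completes the induction step.

Let $j$ be the first index with $M_{j+1}>\eta\,\ell(\tau^{(j+1)})$, and write $\ell=\ell(\tau^{(j)})=o(1)$. Then $M_j\ge\eta\ell/4\ge AM_0$. On $[\tau^{(j)},\tau^{(j+1)}]$, the function $|W|$ goes from $M_j$ to $2M_j$ at speed $O(M_j/\ell)$. So $|W|\ge M_j$ on a subinterval of length $\gtrsim\ell$, and there $|F|\ge aM_j/2$ by $(*_j)$.

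We have thus found an absolute $\eta_2\in(0,1)$ and an interval $\mathcal I\subset[0,\tau_2/2]$ of length at least $\eta_2\ell$, on which $F$ has constant sign and $|F|\ge\eta_2\ell^{-3/2}$.

*Step 3: The dilation is irreversible.* Let $Z_\pm$ be the solutions of Section A.3 that blow up at $\tau_2$. Put $y=(Z_+-Z_-)/2$ and $u=(Z_++Z_-)/2$. Then
$$\dot y=y^3+3yu^2,\qquad\dot u=u^3+3uy^2-F.$$
Since $y\to\infty$ at $\tau_2$, the first equation integrates to
$$\frac1{2y(s)^2}=\tau_2-s+3\int_s^{\tau_2}\frac{u^2}{y^2}.\tag{16}$$
In particular $y^2\le1/\tau_2$ on $\mathcal I$.

Let $\eta_3=\eta_2^2/8$. At times in $\mathcal I$ when $|u|\le\eta_3\ell^{-1/2}$, the derivative $\dot u$ has the sign of $-F$ and size at least $\eta_2\ell^{-3/2}/2$. So $u$ crosses this strip at most once during $\mathcal I$, and spends time at most $\eta_2\ell/2$ in it. Hence $\int_{\mathcal I}u^2\ge\eta_2\eta_3^2/2$. By (16),
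$$\frac1{2y(0)^2}\ge\tau_3:=\tau_2(1+\eta_2\eta_3^2).$$

Among intervals of a given length, the centered one has the largest Gaussian measure. Lemma 5 therefore gives
$$c(\tau_2)\le2\Phi(y(0))-1+o(1)\le S(\tau_3)+o(1).$$
Since $\tau_2<\tau_3$ are absolute constants and $S$ is strictly decreasing, the proposition follows. ∎

### D.3 Proof of Theorem 1(a)

By Propositions 10 and 11, with high probability the network has $c(\tau)\le S(\tau)-\delta_1$ at some $\tau\le\min(\tau^\dagger,\tau_1/2)$. Since $c\ge\frac12$ until then, this happens at a real time $t\le\tau_1d$.

Suppose $\mathcal E<\delta_0$. By (2), the values of $c$ for the two solutions differ by at most $2\delta_0$ at all real times up to $t$. Hence their intrinsic times at $t$ also differ by at most $2\delta_0$. The mean-field solution satisfies $c=S+o(1)$ by (7), and $S$ is Lipschitz. So the network has $c(\tau)\ge S(\tau)-C\delta_0-o(1)$. This is a contradiction for small $\delta_0$. ∎

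## E Proof of Theorem 2

Here $s\le t\le T$ are real times, $\alpha_t=\xi_t(w)\cdot e_1$, and constants may depend on $\delta<\frac14$. For $\varepsilon=0$, our problem is the single-index model of [GWB25, Appendix E] with information exponent $4$. That appendix proves that Regularity, LSC and Symmetry hold, that
$$T=O(d),\qquad J_{\max}=O(d^3),\qquad J_{\rm avg}(\iota)\le{\rm poly}(1/\iota)/d,$$
and that
$$\|J_{t,s}(w)\|\lesssim|\alpha_t/\alpha_s|^3,\qquad\mathbb E_{w\sim\rho_0}\big[|\alpha_t|^3\mathbf 1\{\xi_t(w)\notin B_\iota\}\big]\le{\rm poly}(1/\iota)/d.\tag{17}$$

The mean-field law has first moment zero. Hence the field $\nu(\cdot,\rho_t^{\rm MF})$ and the loss do not depend on $\varepsilon$. It follows that $T$, $J_{t,s}$, $J_{\max}$, LSC and (17) are unchanged for $\varepsilon>0$. Symmetry does not involve the activation, and the linear term changes the constant in Regularity by $O(1)$. For $t\le\tau_1d$, (2) and (7) give $\|f_{\rho_t^{\rm MF}}-f^*\|\ge\frac14$, so $T\ge\tau_1d$.

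It remains to bound $J_{\rm avg}$. The linear term adds $\varepsilon P_{\xi_s(w)}P_{\xi_s(w')}$ to $H_s(w,w')$, which has norm at most $\varepsilon$. The mean-field law is invariant under rotations about $e_1$, so
$$\int(w\cdot w')^4d\rho_t^{\rm MF}=\alpha^4\,\mathbb E\alpha'^4+\frac{6\alpha^2\beta^2\,\mathbb E[\alpha'^2\beta'^2]}{d-1}+\frac{3\beta^4\,\mathbb E\beta'^4}{d^2-1}.$$
Differentiating in $\alpha$ shows that $|d\alpha_t/dt|\lesssim|\alpha_t|^3+|\alpha_t|/d$. So $\alpha_t^{-2}+d$ has logarithmic derivative $O(1/d)$. As $T=O(d)$, this gives $|\alpha_t/\alpha_s|\lesssim1+\sqrt d\,|\alpha_t|$. By (17), the linear term adds to $J_{\rm avg}(\iota)$ at most
$$C\varepsilon\Big(1+d^{3/2}\,\frac{{\rm poly}(1/\iota)}d\Big)\le\frac{A\,{\rm poly}(1/\iota)}d .$$

Finally, if $A/(\log d)^{5/2}\to\infty$, then $d^K\le\exp(A^{2/5}/C_0)$ for large $d$. The last claim of the theorem then follows from Theorem 1(a). ∎
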